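# Probability theory for closed prediction games

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a property of an expert's predictions and the outcomes a *law* of a prediction game if the learner can outperform the expert by an amount tending to infinity whenever the property fails. Vovk proved several laws of the Brier game and used its perfect mixability as a substitute for Kolmogorov's axiom of σ-additivity. We determine which games have an additive system of laws, and what those laws are. We consider games with one expert and finite non-negative losses that satisfy a closure condition; the condition is automatic when there are finitely many outcomes. In such a game the conjunction of two laws is always a law if and only if the game is convex and satisfies a one-trial inequality, which we call insurability. In that case countable conjunctions of laws are also laws, and a Borel property is a law if and only if it is almost certain in every stochastic model in which the expert's expected total regret is finite. For computable convex games on computably compact spaces we prove an analogous description of the individual random sequences.

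*Keywords:* Prediction with expert advice; Limit theorems of probability theory; Ville's theorem; Algorithmic randomness

## 1. Introduction

Vovk [16] discovered that some limit theorems of probability theory can be obtained by comparing losses, without any stochastic assumption. In the Brier game a learner has a strategy under which either an expert's errors satisfy the strong law of large numbers, or the learner's advantage over the expert tends to infinity. The same is true of the upper half of the law of the iterated logarithm. The proofs merge countably many strategies with the Aggregating Algorithm, and so depend on the game being perfectly mixable. The last section of [16] asks how far the theory extends and what can be said about games that are not perfectly mixable.

This paper studies all limit theorems of a game at once. To see the first difficulty, suppose that two critics examine the same weather forecaster. The first can beat her by an infinite amount if her errors have one defect, and the second can do so if they have another. Is there a single critic who beats her if she has either defect? If not, two laws cannot be used in the same argument, and the game has nothing that deserves to be called a probability theory.

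Our main result, Theorem 5, shows that this minimal requirement determines the whole theory. It applies to closed games with one expert and finite losses, including all such games with finitely many outcomes. Suppose the conjunction of two laws is always a law. Then:

- the game is convex;
- the conjunction of countably many laws is a law;
- every law can be enforced at an arbitrarily small risk;
- the Borel laws are exactly the properties that hold almost surely whenever the expert's expected total regret, relative to the true conditional distributions, is finite.

The theorem also gives a necessary and sufficient condition for all this that involves only one trial. Perfect mixability is sufficient but not necessary. The absolute loss has a probability theory, even for unbounded real outcomes. The square loss for unbounded real outcomes does not have one, and neither does the exponential loss used in boosting.

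The description of the laws descends from Ville's theorem [15] that the null sets of a measure are the sets on which a non-negative martingale can tend to infinity. The closest earlier result is by Vovk and Shen [18], who proved that game-theoretic and measure-theoretic probability coincide on analytic events when one gambles against probability forecasts of binary outcomes. For finitely many trials, minimax duality was applied to on-line learning by Abernethy et al. [1] and developed for general sets of gambles by Frongillo [5]. In the usual protocols of game-theoretic probability [14], additivity holds because the gambles are assumed to form a convex cone and debt is forbidden. We make neither assumption: convexity, and the possibility of avoiding debt, are deduced from additivity. For finitely many outcomes, convexity is also known to characterize a different property, sublinear regret against a finite pool of experts [9].

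The passage from probability measures to the learner's strategies adapts the auxiliary game in Martin's proof of the determinacy of Blackwell games [13] (see also Maitra and Sudderth [12]). The strategies obtained in this way are not constructive. Section 6 gives an effective counterpart, which in particular reduces Brier randomness to Martin-Löf randomness. The proofs are in Section 7.

## 2. Main definitions

A *game* consists of non-empty sets $\Omega$ (outcomes) and $\Gamma$ (predictions) and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty)$. Losses are finite but may be unbounded; thus in the log-loss game we take $\Gamma=(0,1)$. The protocol is that of [16] with one expert:

> for $t=1,2,\dots$
> - Expert announces $\gamma_t\in\Gamma$
> - Learner announces $\gamma_t^{\rm L}\in\Gamma$
> - Nature announces $\omega_t\in\Omega$

A *path* is a sequence $(\gamma_1,\omega_1,\gamma_2,\omega_2,\dots)$. A *situation* is the part of a path covering the first $T\ge0$ trials, and an *event* is a set of paths. The *gain* of Learner's strategy $\mathcal L$ is

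$$
\operatorname{Gain}_T(\mathcal L)=\sum_{t=1}^T\bigl(\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\gamma_t^{\rm L})\bigr).
$$

The strategy *risks at most* $r$ if its gain is at least $-r$ in every situation.

**Definition 1** (Vovk [16]). An event is *null* if Learner has a strategy whose gain tends to $\infty$ on every path in the event. The complement of a null event is *full*, and the strategy is said to *force* that complement.

The full events are the laws of the Introduction. The definition puts no bound on the risk.

We call an event *Borel* if it is Borel in the product of the discrete topologies on $\Gamma\times\Omega$. This includes every event built by countable unions and intersections from arbitrary conditions on finitely many trials. In particular, $\{\operatorname{Gain}_T(\mathcal L)\to\infty\}$ is Borel for every $\mathcal L$, so every null event is contained in a Borel null event.

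A function $f:\Omega\to\mathbb R$ is a *superprediction* if for every $\delta>0$ there is $\gamma\in\Gamma$ with $\lambda(\cdot,\gamma)\le f+\delta$. Let $\Sigma$ be the set of superpredictions. A function $h:\Omega\to\mathbb R$ is *available at* $\gamma$ if $\lambda(\cdot,\gamma)-h\in\Sigma$. In other words, when Expert predicts $\gamma$, Learner can secure the gain $h$ to any accuracy.

**Definition 2.** The game is *closed* if $\Sigma$ is closed in the product topology of $\mathbb R^\Omega$. It is *convex* if $\Sigma$ is convex.

Every game with finite $\Omega$ is closed. By the finite intersection property, so is every game in which the sets $\{\gamma:\lambda(\omega,\gamma)\le c\}$ are compact in some Hausdorff topology on $\Gamma$.

For $\varepsilon\in(0,1]$ put

$$
\phi_\varepsilon(x)=\max\{\varepsilon(1-e^{-x}),\,-1\}.
$$

**Definition 3.** The game is *insurable* if there is $\varepsilon\in(0,1]$ such that, for all $\gamma,\gamma'\in\Gamma$, the function $\phi_\varepsilon\bigl(\lambda(\cdot,\gamma)-\lambda(\cdot,\gamma')\bigr)$ is available at $\gamma$.

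Informally, Learner can replace any deviation from Expert by one that loses at most 1 and keeps a fixed share of small gains.

For a finitely supported probability distribution $q$ on $\Omega$, the *regret* of a prediction $\gamma$ is

$$
d(q,\gamma)=\mathbb E_q\lambda(\cdot,\gamma)-\inf_{\gamma'\in\Gamma}\mathbb E_q\lambda(\cdot,\gamma'). \tag{1}
$$

**Definition 4.** A *model* assigns to each finite sequence $\omega_1\dots\omega_{t-1}$ a prediction $\gamma_t$ and a finitely supported distribution $q_t$ for $\omega_t$. We write $P$ both for the model and for the resulting probability measure on paths. Its *regret* is

$$
\operatorname{Reg}(P)=\mathbb E_P\sum_{t=1}^\infty d(q_t,\gamma_t).
$$

The measure $P$ is carried by the branches of a finitely branching tree, so $P(E)$ is defined for every Borel event $E$. Models with arbitrarily small regret always exist: fix $q$ and choose $\gamma_t$ with $d(q,\gamma_t)\le\delta2^{-t}$.

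## 3. Criterion of additivity

**Theorem 5.** *For a closed game the following conditions are equivalent.*

(i) *The intersection of any two full events is full.*

(ii) *The intersection of any countable family of full events is full.*

(iii) *For every $r>0$, every full event can be forced by a strategy that risks at most $r$.*

(iv) *A Borel event $E$ is full if and only if $P(E)=1$ for every model $P$ with $\operatorname{Reg}(P)<\infty$.*

(v) *The game is convex and insurable.*

For the Brier game, (ii) is Lemma 26 of [16], and (iii) is the content of Remark 3 there. Notice that (i) mentions neither probability nor any linear structure on the predictions.

Condition (v) is usually easy to check.

**Proposition 6.** *The conditions of Theorem 5 hold for*

(a) *closed convex games with bounded loss function;*

(b) *closed perfectly mixable games;*

(c) *the game $\Omega=\Gamma=\mathbb R$, $\lambda(\omega,\gamma)=|\omega-\gamma|$.*

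*They fail for the following closed games:*

(d) $\Omega=\Gamma=\mathbb R$, $\lambda(\omega,\gamma)=(\omega-\gamma)^2$;

(e) $\Omega=\{-1,1\}$, $\Gamma=\mathbb R$, $\lambda(\omega,\gamma)=e^{-\omega\gamma}$;

(f) $\Omega=\Gamma=\{0,1\}$, $\lambda(\omega,\gamma)=|\omega-\gamma|$.

## 4. The price of an event

Condition (iv) has a quantitative form, which also covers statements about finitely many trials, such as weak laws of large numbers. For $c>0$ let $\operatorname{price}_c(E)$ be the infimum of those $r\ge0$ for which Learner has a strategy that risks at most $r$ and, on every path in $E$, achieves $r+\operatorname{Gain}_T\ge c$ for some $T\ge0$.

**Theorem 7.** *In a closed convex game, for every Borel event $E$ and every $c>0$,*

$$
\operatorname{price}_c(E)=\sup_P\bigl(cP(E)-\operatorname{Reg}(P)\bigr), \tag{2}
$$

*where $P$ ranges over all models.*

The right-hand side has the form familiar from the theory of convex risk measures [4], with Expert's regret as the penalty. Insurability is not needed here, because the risk is bounded by definition.

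## 5. Laws of the Brier and absolute-loss games

In the Brier game $\Omega=\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. If $p$ is the mean of $q$, then $d(q,\gamma)=(p-\gamma)^2$. Theorem 5 and Proposition 6(a) therefore give all its Borel laws.

**Corollary 8.** *A Borel event is full in the Brier game if and only if it has probability one in every model satisfying*

$$
\mathbb E\sum_{t=1}^\infty\bigl(\mathbb E(\omega_t\mid\omega_1,\dots,\omega_{t-1})-\gamma_t\bigr)^2<\infty .
$$

So Brier probability theory is the part of martingale theory that survives a square-summable drift. The next theorem illustrates the use of this criterion in both directions.

**Theorem 9.** *Let $v_1,v_2,\dots$ be vectors in a Banach space. In the Brier game, the event that $\sum_t(\omega_t-\gamma_t)v_t$ converges is full if and only if $\sum_t\pm v_t$ converges almost surely for independent fair signs.*

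The choice $v_t=1/t$, with Kronecker's lemma, gives the strong law of large numbers of [16]. The Paley–Zygmund theorem on random Fourier series [7] shows that, for each $a>1/2$, Learner can force $\sum_t(\omega_t-\gamma_t)t^{-a}e^{itx}$ to converge uniformly in $x$.

In the binary absolute-loss game, $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$. The strong law of large numbers fails in this game, and [16] raises the question of what limit theorems it has. They are given by condition (iv) with

$$
d(q,\gamma)=(2p-1)^+(1-\gamma)+(1-2p)^+\gamma,\qquad p=q\{1\}. \tag{3}
$$

For example, an expert who always hedges can escape being beaten only if the outcomes behave like tosses of a fair coin.

**Corollary 10.** *Let $A\subseteq\{0,1\}^\infty$ be Borel. In the binary absolute-loss game, the event*

$$
\inf_t\min(\gamma_t,1-\gamma_t)>0\ \Longrightarrow\ \omega_1\omega_2\ldots\in A
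$$

*is full if and only if $A$ has uniform measure one.*

## 6. Kolmogorov-complexity interpretation

In this section $\Omega$ and $\Gamma$ are computably compact metric spaces and $\lambda$ is computable. Such a game is bounded and closed; we call it *computable*. The space $\mathcal P$ of Borel probability measures on $\Omega$, with the weak topology, is also computably compact, and (1) defines a computable function on $\mathcal P\times\Gamma$. See [6] for computability on such spaces.

Following [16], a function $M:\Omega^*\to[0,\infty]$ is a *loss superprocess* if for every $\sigma$ there is $\gamma$ such that $M(\sigma\omega)\ge M(\sigma)+\lambda(\omega,\gamma)$ for all $\omega$. Let $\mathcal S:\Omega^*\to\Gamma$ be a computable prediction strategy, with cumulative loss $\operatorname{Loss}_{\mathcal S}$. We say that $\mathcal S$ is *beaten* on $\omega_1\omega_2\ldots$ if, for some upper semicomputable loss superprocess $M$, the difference $\operatorname{Loss}_{\mathcal S}-M$ tends to $\infty$ along this sequence.

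When a universal loss superprocess exists, not being beaten is the weak randomness of [16]. Our formulation also makes sense when none exists, as happens for binary games that are not perfectly mixable [8].

**Definition 11.** A *test* is a lower semicomputable function $V:(\mathcal P\times\Omega)^*\to[0,\infty]$ that is at most 1 on the empty sequence and satisfies

$$
\int V(z,q,\omega)\,q(d\omega)\le V(z)\qquad\text{for all }z\text{ and }q. \tag{4}
$$

A sequence $\omega_1\omega_2\ldots$ is *typical* for forecasts $q_1,q_2,\ldots\in\mathcal P$ if every test is bounded on the prefixes of $(q_1,\omega_1,q_2,\omega_2,\dots)$.

This is the prequential version of Martin-Löf randomness, studied for binary outcomes in [18]. It does not involve the loss function, and the forecasts need not be computable.

**Theorem 12.** *In a computable convex game, a computable strategy $\mathcal S$ is not beaten on $\omega_1\omega_2\ldots$ if and only if this sequence is typical for some forecasts $q_1,q_2,\dots$ with*

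$$
\sum_{t=1}^\infty d\bigl(q_t,\mathcal S(\omega_1\dots\omega_{t-1})\bigr)<\infty .
$$

Recall from [16] that a sequence is *Brier random* with respect to $\mathcal S$ if $\operatorname{Loss}_{\mathcal S}-\mathcal K^{\rm Brier}$ is bounded above on its prefixes, where $\mathcal K^{\rm Brier}$ is the universal loss superprocess of the Brier game.

**Corollary 13.** *A sequence in $[0,1]^\infty$ is Brier random with respect to a computable strategy, with predictions $\gamma_t$, if and only if it is typical for some forecasts whose means $p_t$ satisfy $\sum_t(p_t-\gamma_t)^2<\infty$.*

For binary sequences, log-loss randomness is known to imply Brier randomness, and the converse is known to fail [16, 17]. The corollary says that the difference consists exactly in allowing a square-summable correction of the predictions.

## 7. Proofs

### 7.1. Available gains

When describing Learner's strategies we let him choose, at trial $t$, any function $h_t$ available at $\gamma_t$, and we credit him with $h_t(\omega_t)$. For any $\delta>0$, a genuine prediction gives at least $h_t-\delta2^{-t}$. So this convention changes neither the null events, nor condition (iii), nor the prices. He gains 0 by copying Expert.

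**Lemma 14.** *In a closed convex game, a function $h:\Omega\to\mathbb R$ is available at $\gamma$ if and only if $\mathbb E_qh\le d(q,\gamma)$ for all finitely supported $q$.*

**Proof.** Necessity follows from the definitions, in every game. Suppose that $f=\lambda(\cdot,\gamma)-h$ is not in $\Sigma$. By the Hahn–Banach theorem there is a continuous linear functional $\ell$ on $\mathbb R^\Omega$ with $\ell(f)<\inf_\Sigma\ell$. It depends on finitely many coordinates. Its coefficients are non-negative, since $\Sigma$ is closed under increasing coordinates. After normalization $\ell=\mathbb E_q$, and so $\mathbb E_qh>d(q,\gamma)$. □

### 7.2. Proof of Theorem 7

Take a number $r$ and a strategy as in the definition of $\operatorname{price}_c(E)$, and take a model $P$. The capital $r+\operatorname{Gain}_t$ is non-negative, and its conditional expected increment is at most $d(q_t,\gamma_t)$. Stop it when it first reaches $c$. The stopped capital has expectation at most $r+\operatorname{Reg}(P)$ at every time, so $cP(E)\le r+\operatorname{Reg}(P)$. This proves "$\ge$" in (2).

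The supremum in (2) lies in $[0,c]$, and the price is at most $c$. It remains to show that $\operatorname{price}_c(E)\le v$ for every $v<c$ that exceeds the supremum.

Consider the following auxiliary game, modelled on [13]. Put $v_0=v$. In round $t$:

- Player I announces $\gamma_t\in\Gamma$, a finitely supported $q_t$, and a function $h_t:\operatorname{supp}q_t\to[0,c)$ such that
$$
\mathbb E_{q_t}h_t-d(q_t,\gamma_t)\ge v_{t-1}. \tag{5}
$$
- Player II announces $\omega_t\in\operatorname{supp}q_t$ with $h_t(\omega_t)>0$, and $v_t$ is set to $h_t(\omega_t)$.

Player I wins if $(\gamma_1,\omega_1,\dots)\in E$. Since $0<v_{t-1}<c$, both players always have a legal move; Player I can use a constant $h_t$ and a pair with small regret. Martin's Borel determinacy theorem states that a game on a pruned tree over an arbitrary set of moves is determined if its winning set is Borel in the product of the discrete topologies [10, Theorem 20.5]. So one of the players has a winning strategy.

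*Player I has no winning strategy.* Suppose he has one, and fix $\delta>0$. Define a model by following his strategy up to and including the first trial $\tau$ at which $h_\tau(\omega_\tau)=0$. After that, use predictions and distributions with total regret at most $\delta$. Put $v_t=0$ for $t\ge\tau$. By (5),

$$
cP(\tau>T)\ge\mathbb E v_T\ge v+\mathbb E\sum_{t\le\min(T,\tau)}d(q_t,\gamma_t).
$$

Paths of the model with $\tau=\infty$ belong to $E$. Letting $T\to\infty$ gives $cP(E)-\operatorname{Reg}(P)\ge v-\delta$. For small $\delta$ this contradicts the choice of $v$.

*Learner's strategy.* Fix a winning strategy for Player II and $\delta>0$. Learner starts with capital $K_0=v+\delta$. He maintains a position of the auxiliary game that is consistent with II's strategy, has the same predictions and outcomes as the real play, and satisfies

$$
K_t\ge v_t+\delta2^{-t}. \tag{6}
$$

Suppose Expert announces $\gamma_t$. For $\omega\in\Omega$, let $u(\omega)$ be the infimum of $h(\omega)$ over the legal moves $(\gamma_t,q,h)$ of Player I to which II's strategy replies $\omega$. If there are no such moves, put $u(\omega)=c$. We claim that

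$$
\mathbb E_qu-d(q,\gamma_t)\le v_{t-1}\qquad\text{for all finitely supported }q .
$$

If this failed for some $q$, then for small $\beta>0$ the move $(\gamma_t,q,h)$ with $h=(u-\beta)^+$ would be legal. Player II's reply $\omega$ has $h(\omega)>0$, so $u(\omega)\le h(\omega)=u(\omega)-\beta$, which is absurd.

By Lemma 14 the function $u-v_{t-1}$ is available, and Learner chooses it. Then $K_t\ge u(\omega_t)+\delta2^{-(t-1)}$. If $u(\omega_t)=c$, he has reached $c$, and he copies Expert from then on. Otherwise he extends the auxiliary position by a legal move $(\gamma_t,q,h)$ that has reply $\omega_t$ and satisfies $h(\omega_t)\le u(\omega_t)+\delta2^{-t}$. This preserves (6).

His capital is never negative. If it never reaches $c$, the path comes from a play won by Player II and so is not in $E$. Hence $\operatorname{price}_c(E)\le v+\delta$. □

### 7.3. Proof of Theorem 5: sufficiency

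Call a Borel event *negligible* if it has probability zero in every model with finite regret.

**Lemma 15.** *In a closed convex game, for every negligible event $N$ and every $r>0$, Learner has a strategy that risks at most $r$ and whose gain tends to $\infty$ on $N$.*

**Proof.** By Theorem 7, $\operatorname{price}_c(N)=0$ for all $c$. So for each $k\ge1$ there is a strategy $\mathcal L_k$ that risks at most $r$ and whose gain reaches $2^k$ on every path in $N$. Let it copy Expert once this happens.

The gain function $h_t^k$ of $\mathcal L_k$ at trial $t$ satisfies

$$
-r-\sum_{s<t}\lambda(\omega_s,\gamma_s)\le h_t^k\le\lambda(\cdot,\gamma_t).
$$

Hence $\sum_k2^{-k}h_t^k$ converges pointwise, and it is available by Lemma 14. The strategy choosing this function has gain $\sum_k2^{-k}\operatorname{Gain}_T(\mathcal L_k)$. The $k$th term is always at least $-r2^{-k}$, and on $N$ it is eventually at least 1. □

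The converse needs insurability, since a strategy in Definition 1 may run arbitrarily large risks.

**Lemma 16.** *In a closed convex insurable game, the event $\{\operatorname{Gain}_T(\mathcal L)\to\infty\}$ is negligible for every strategy $\mathcal L$.*

**Proof.** Take $\varepsilon$ from Definition 3. If $h$ is available at $\gamma$, so is $\phi_\varepsilon(h)$. Indeed, $\phi_\varepsilon(h-\delta)$ is available for all $\delta>0$ by monotonicity, and the game is closed. We also use the inequality

$$
2(1-e^{-x/2})\ge\ln(1+x),\qquad -1<x\le2. \tag{7}
$$

It holds because the difference of the two sides vanishes at 0 and its derivative, $e^{-x/2}-1/(1+x)$, has the sign of $x$ on this interval.

For an integer $k\ge1$ put $Y_t=k+\operatorname{Gain}_t(\mathcal L)$. Let $N_k$ be the event that $Y_t>0$ for all $t$ and $Y_t\to\infty$. It suffices to show that each $N_k$ is negligible.

We define a new strategy that works in stages, the first beginning at time 0. In a stage beginning at time $s$, put $a=Y_s$ and $Z_t=Y_t+a$. The stage is completed, and the next begins, when first $Y_t\ge2a$. If ever $Y_t\le0$, the strategy copies Expert from then on. Thus $a\ge1$, and $a<Z_{t-1}<3a$ at each trial $t$ of the stage.

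Let $g_t$ be the gain function of $\mathcal L$ at trial $t$. By convexity $g_t/(2Z_{t-1})$ is available. The new strategy chooses

$$
\phi_\varepsilon\bigl(g_t/(2Z_{t-1})\bigr).
$$

If $Y_t>0$, apply (7) with $1+x=\min(Z_t,3a)/Z_{t-1}$. Since $x\le g_t(\omega_t)/Z_{t-1}$, the gain at this trial is at least

$$
\frac\varepsilon2\ln\frac{\min(Z_t,3a)}{Z_{t-1}} .
$$

These bounds telescope, starting from $Z_s=2a$. A completed stage therefore gains at least $(\varepsilon/2)\ln(3/2)$, and an unfinished stage loses at most $(\varepsilon/2)\ln2$ while $Y$ stays positive. The trial at which $Y$ first becomes non-positive loses at most 1.

So the new strategy risks at most 2, and its gain is unbounded on $N_k$. By Theorem 7, $cP(N_k)\le2+\operatorname{Reg}(P)$ for all $c$. Hence $P(N_k)=0$ whenever $\operatorname{Reg}(P)<\infty$. □

Under (v), Lemma 16 shows that every null event is contained in a negligible one. Together with Lemma 15, this gives (iii) and (iv).

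In any game, (iv) implies (ii), because every null event is contained in a Borel null event and a countable union of negligible events is negligible. Clearly (ii) implies (i). It remains to deduce (v) from each of (i) and (iii).

### 7.4. Proof of Theorem 5: necessity

Throughout this subsection the game is closed and satisfies (i) or (iii).

The first lemma converts additivity into a bound on the risk. The idea is that a strategy which runs unbounded risks to enforce one law can be ruined again and again while another law is being violated. The device of passing to a situation where the capital is nearly minimal is familiar from the study of integer-valued martingales [2].

**Lemma 17.** *Let $\alpha_t,\beta_t\in\Gamma$ and $g_t=\lambda(\cdot,\alpha_t)-\lambda(\cdot,\beta_t)$ for $t\ge1$. Suppose there is $c>0$ such that every $g_t$ takes a value at most $-c$. Then for every $r>0$ there are $T\ge0$ and a strategy for the trials $t>T$, against the predictions $\alpha_t$, whose gain over these trials*

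- *is always at least $-r$, and*
- *tends to $\infty$ whenever $\sum_{t=T+1}^n g_t(\omega_t)\to\infty$.*

**Proof.** Note that $\alpha_t\ne\beta_t$. Let strategy $\mathcal A$ predict $\alpha_t$ when Expert predicts $\beta_t$, and let strategy $\mathcal B$ predict $\beta_t$ when Expert predicts $\alpha_t$. In all other cases both copy Expert. Let $N_{\mathcal A}$ and $N_{\mathcal B}$ be the null events on which their gains tend to $\infty$.

Under (iii), force the complement of $N_{\mathcal B}$ with risk at most $r$, and take $T=0$.

Under (i), let $\mathcal L$ be a strategy whose gain tends to $\infty$ on $N_{\mathcal A}\cup N_{\mathcal B}$. Call a finite extension of a situation *regular* if Expert predicts $\alpha_t$ at every added trial $t$. We claim that, for some situation, the gain of $\mathcal L$ is bounded below on its regular extensions.

If not, construct a path by alternating two steps:

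1. Pass to a regular extension in which the gain of $\mathcal L$ is at most 0.
2. Add one trial $t$ with Expert's prediction $\beta_t$ and an outcome satisfying $g_t(\omega_t)\le-c$.

The gain of $\mathcal A$ does not change in step 1 and increases by at least $c$ in step 2. So the path lies in $N_{\mathcal A}$, although the gain of $\mathcal L$ is non-positive infinitely often. This contradiction proves the claim.

Among the regular extensions of the situation given by the claim, choose one in which the gain of $\mathcal L$ is within $r$ of its infimum over those extensions. Let $T$ be its length. The continuation of $\mathcal L$ from there has the first property by this choice. It has the second because its gain tends to $\infty$ on $N_{\mathcal B}$. □

**Lemma 18.** *The game is convex.*

**Proof.** For a finite non-empty $F\subseteq\Omega$, let $\Sigma_F\subseteq[0,\infty)^F$ be the set of superpredictions of the game restricted to the outcomes in $F$. This set is closed, and it is closed under increasing coordinates. Since the game is closed, $f\in\Sigma$ if and only if $f|_F\in\Sigma_F$ for all $F$. So it suffices to show that each $\Sigma_F$ is convex. Suppose one is not. From now on all outcomes belong to this $F$.

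*A gap in $\Sigma_F$.* There are $x,y\in\Sigma_F$ such that the segment from $x$ to $y$ leaves $\Sigma_F$. For small $\delta>0$, so does the segment from $x$ to $y+2\delta$. Choose $\beta\in\Gamma$ with $b:=\lambda(\cdot,\beta)|_F\le y+\delta$. Then the segment from $x$ to $b+\delta$ also leaves $\Sigma_F$.

Fix a point of this segment outside $\Sigma_F$, and replace $x$ by the last point of $\Sigma_F$ before it. Now, for some $\theta_0\in(0,1]$,

$$
x-\theta e\notin\Sigma_F\quad\text{for }0<\theta<\theta_0,\qquad\text{where }e=x-b-\delta . \tag{8}
$$

This remains true when $x$ is decreased, since $x-\theta e=(1-\theta)x+\theta(b+\delta)$. So we may assume that $x$ is a minimal point of $\Sigma_F$ in the coordinatewise order.

If $b\le x$, the points in (8) would dominate $b$ and belong to $\Sigma_F$. Hence $x-b$ takes a negative value, say $-2c$. Choose $r\in(0,c]$ so small that

$$
\theta_0e(\omega)/2\le-4r\qquad\text{whenever }e(\omega)<0. \tag{9}
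$$

*Small bets are useless.* We claim that if $w\in\Sigma_F$ and $h=x-w\ge-4r$, then some distribution $q$ on $F$ satisfies

$$
\mathbb E_qh\le0,\qquad\mathbb E_qe\ge0. \tag{10}
$$

Otherwise the compact convex set of pairs $(\mathbb E_qh,\mathbb E_qe)$ misses the quadrant defined by (10). Separating the two sets gives $s,\theta\ge0$ with $sh>\theta e$ at every point of $F$.

If $s=0$, then $e<0$ everywhere, contradicting (8). So we may take $s=1$, and then $w<x-\theta e$. The case $\theta=0$ contradicts the minimality of $x$, and the case $0<\theta<\theta_0$ contradicts (8). Suppose finally that $\theta\ge\theta_0$. Then $h\ge\theta_0e/2$: where $e\ge0$ this follows from $h>\theta e$, and where $e<0$ it follows from (9). Thus $w\le x-\theta_0e/2$, again contradicting (8). The claim is proved.

*The contradiction.* There are loss vectors below $x+1/n$ for every $n$, and by minimality they converge to $x$. So we can choose $\alpha_t\in\Gamma$ with $|\lambda(\cdot,\alpha_t)-x|\le r2^{-t}$ on $F$. Apply Lemma 17 to these $\alpha_t$, to $\beta_t=\beta$, and to $r$. Let $w_t\in\Sigma_F$ be Learner's loss vector at trial $t>T$, and put

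$$
K_n=2r+\sum_{t=T+1}^n(x-w_t)(\omega_t).
$$

The sum differs from Learner's gain by at most $r$, so $K_n\ge0$ for all outcome sequences in $F$. Consequently $x-w_t\ge-K_{t-1}$.

Until $K$ first exceeds $4r$, draw $\omega_t$ from a distribution satisfying (10) for $h=x-w_t$. Stopped at that moment, $K$ is a non-negative supermartingale starting from $2r$. So with probability at least $1/2$ it never exceeds $4r$, and on this event Learner's gain is bounded.

On the same event, every conditional mean of $(x-b)(\omega_t)$ is at least $\delta$. By the strong law for bounded martingale differences, $\sum_t(x-b)(\omega_t)=\infty$ almost surely on this event, and hence $\sum_tg_t(\omega_t)=\infty$. This contradicts Lemma 17. □

**Lemma 19.** *The game is insurable.*

**Proof.** Suppose it is not. By Lemmas 18 and 14, for every $\varepsilon\in(0,1]$ there are $\alpha,\beta\in\Gamma$ and a finitely supported $q$ such that

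$$
\mathbb E_q\phi_\varepsilon(g)>d,\qquad\text{where } g=\lambda(\cdot,\alpha)-\lambda(\cdot,\beta),\quad d=d(q,\alpha).
$$

Put

$$
C=\{\omega:\varepsilon(1-e^{-g(\omega)})<-1\},\qquad \kappa=q(C),\qquad \mu=\mathbb E_q\bigl[(1-e^{-g})\mathbf 1_{\Omega\setminus C}\bigr].
$$

Then

$$
\kappa+d<\varepsilon\mu,\qquad 0<\mu\le1,\qquad \mathbb E_q\bigl[e^{-g}\mathbf 1_{\Omega\setminus C}\bigr]\le1-\mu . \tag{11}
$$

The set $C$ is non-empty, since otherwise $\mathbb E_q\phi_\varepsilon(g)\le\varepsilon\mathbb E_qg\le d$. On $C$ we have $g<-\ln2$.

For $j=1,2,\dots$ take such a triple $(\alpha,\beta,q)$ with $\varepsilon=2^{-j-2}$, and repeat it $\lceil1/\mu\rceil\le2/\mu$ times. Concatenating these blocks gives a sequence $(\alpha_t,\beta_t,q_t)$ with

$$
\sum_t(\kappa_t+d_t)\le\frac12,\qquad\sum_t\mu_t=\infty .
$$

Apply Lemma 17 with $r=1$, and let the outcomes after trial $T$ be independent with distributions $q_t$. By (11),

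$$
W_n=\prod_{t=T+1}^n e^{-g_t(\omega_t)}\mathbf 1_{\{\omega_t\notin C_t\}}
$$

is a non-negative supermartingale whose expectation tends to 0. Hence $W_n\to0$ almost surely. With probability at least $1/2$, no $\omega_t$ falls in $C_t$. Almost surely on that event $\sum_tg_t(\omega_t)=\infty$, so Learner's gain tends to $\infty$.

But his gain is at least $-1$, and its expectation is at most $\sum_td_t\le1/2$. This contradicts Fatou's lemma. □

This completes the proof of Theorem 5.

### 7.5. Proof of Proposition 6

The games (c)–(f) are closed by the remarks after Definition 2. Write $g=\lambda(\cdot,\gamma)-\lambda(\cdot,\gamma')$, and note that $\phi_\varepsilon(g)\le\max(\varepsilon g,-1)$.

(a) If $\lambda\le B$ with $B\ge1$, then $g/B$ is available and dominates $\phi_{1/B}(g)$.

(b) Perfect mixability means that, for some $\eta>0$, every convex combination of two functions $e^{-\eta\lambda(\cdot,\gamma)}$ is dominated by a function of the same form. By Jensen's inequality the game is convex. Mixing $\gamma$ and $\gamma'$ with equal weights makes available the function

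$$
\frac1\eta\ln\frac{1+e^{\eta g}}2\ge\max\Bigl(\frac g2,-\frac{\ln2}\eta\Bigr).
$$

Multiplying it by $\min(1,\eta)$ gives insurability with $\varepsilon=\min(1,\eta)/2$.

(c) The game is convex. Take $\varepsilon=1/4$; by symmetry let $\gamma=0$ and $\gamma'\ge0$. If $\gamma'\le4$, then $|g|\le4$ and we use $g/4$. If $\gamma'>4$, Learner predicts 1. For $\omega\ge1$ he gains $1\ge\phi_\varepsilon(g(\omega))$. For $\omega<1$ he gains at least $-1$, while $g(\omega)<-2$ gives $\phi_\varepsilon(g(\omega))=-1$.

(d) The gain of any prediction other than $\gamma$ is unbounded below. So an available function that is at least $-1$ is nowhere positive. But $\phi_\varepsilon(g)$ is positive at $\omega=\gamma'$ when $\gamma'\ne\gamma$.

(e) If the prediction $\gamma+s$ gains at least $-2$ at $\omega=-1$, then $s\le2e^{-\gamma}$, so it gains at most $2e^{-2\gamma}$ at $\omega=1$. For $\gamma'=\gamma+1$ and $\gamma\to\infty$, however, $\phi_\varepsilon(g(1))\sim\varepsilon(1-e^{-1})e^{-\gamma}$.

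(f) The vectors $(0,1)$ and $(1,0)$ are superpredictions, and their midpoint is not. □

### 7.6. Proof of Theorem 9 and Corollary 10

In both games, the model with $\gamma_t=1/2$ and fair binary outcomes has regret 0. This proves both "only if" parts.

**Proof of Theorem 9.** We may regard the space as real. An almost surely convergent series $\sum_t\pm v_t$ converges in $L^2$ (Kahane's theorem; see [11, Chapter 4]). Hence

$$
r_k^2:=\sup_n\mathbb E\Bigl\|\sum_{k<t\le n}\pm v_t\Bigr\|^2\to0 .
$$

In a model with finite regret write $\omega_t-\gamma_t=m_t+b_t$, where the $m_t\in[-1,1]$ are martingale differences and $\sum_tb_t^2<\infty$ almost surely.

Every linear functional $\ell$ of norm at most 1 satisfies $\sum_{k<t\le n}\ell(v_t)^2\le r_k^2$. By the Cauchy–Schwarz inequality,

$$
\Bigl\|\sum_{k<t\le n}b_tv_t\Bigr\|\le r_k\Bigl(\sum_tb_t^2\Bigr)^{1/2},
$$

so $\sum_tb_tv_t$ converges almost surely.

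If $\Phi$ is convex and $y$ is determined by the past, the conditional expectation of $\Phi(y+m_tv_t)$ is at most $\frac12\bigl(\Phi(y+v_t)+\Phi(y-v_t)\bigr)$. This bound is again convex in $y$. Backward induction, starting from $\Phi=\|\cdot\|^2$, gives $\mathbb E\|\sum_{k<t\le n}m_tv_t\|^2\le r_k^2$. By Doob's maximal inequality, $\sum_tm_tv_t$ converges almost surely. Now apply Corollary 8. □

**Proof of Corollary 10.** Let $A$ have uniform measure one, and let $P$ have finite regret. By (3), $\sum_t|2p_t-1|<\infty$ almost surely on the event $\inf_t\min(\gamma_t,1-\gamma_t)>0$. There the likelihood ratios $\prod_{t\le T}2q_t\{\omega_t\}$ are bounded in $T$. On the set of outcome sequences where they never exceed $C$, the measure $P$ is at most $C$ times the uniform measure. So the implication holds $P$-almost surely, and condition (iv) applies. □

### 7.7. Proof of Theorem 12 and Corollary 13

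For $z=(q_1,\omega_1,\dots,q_T,\omega_T)$ put

$$
\rho(z)=\sum_{t\le T}d\bigl(q_t,\mathcal S(\omega_1\dots\omega_{t-1})\bigr).
$$

We regard functions of the outcomes as functions of $z$, and write $\Box$ for the empty sequence. Let $B$ be an integer bound on $\lambda$.

*The "if" part.* Suppose the sequence is typical for forecasts along which $\rho$ is bounded, and suppose $M$ beats $\mathcal S$ on it. The function $X=\operatorname{Loss}_{\mathcal S}-M-\rho$ is lower semicomputable and tends to $\infty$ along the sequence. Since $M$ is non-decreasing, it is finite on all prefixes. So $X>-k$ on all of them, for some integer $k\ge1$.

Define $V(z)=X(z)+k+2B$ if $X>-k$ on all prefixes of $z$, including $z$ itself, and $V(z)=0$ otherwise. Then $V$ is lower semicomputable. In the first case, let $\gamma$ be the next prediction of $\mathcal S$, and let $\gamma'$ witness the superprocess property of $M$. For all $q$ and $\omega$,

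$$
V(z,q,\omega)\le V(z)+\lambda(\omega,\gamma)-\lambda(\omega,\gamma')-d(q,\gamma).
$$

This holds even when the left-hand side is 0, because $V(z)>2B$. Integrating gives (4). In the second case (4) is trivial. So $V/(k+2B)$ is a test that is unbounded on the sequence, a contradiction.

*A universal test.* We use the standard trimming construction (cf. [6, 18]). Effectively enumerate the non-negative lower semicomputable functions $f$ on $(\mathcal P\times\Omega)^*$. Represent each as the increasing limit of computable functions $f_n\ge0$ that vanish on sequences of more than $n$ trials.

The least function $\hat f_n\ge f_n$ satisfying (4) is computable by backward induction, since $\mathcal P$ is computably compact. Let $V_f$ be the supremum of those $\hat f_n$ for which $\hat f_n(\Box)<2$, or 0 if there are none. By monotone convergence $V_f/2$ is a test, and $V_f\ge f$ if $f$ is a test. A weighted sum of the functions $V_f/2$ is a test $U$ that dominates every test to within a constant factor.

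For $k\ge1$ let $U_k(z)=2^k$ if $U>2^k$ on some prefix of $z$, and let $U_k(z)=U(z)$ otherwise. These are tests, uniformly in $k$, so $U^*=\sum_k2^{-k}U_k$ is a test. If $U^*(z)<k$, then $U\le2^k$ on all prefixes of $z$.

*The "only if" part.* For $\sigma=\omega_1\dots\omega_T$ put

$$
W(\sigma)=\min_{q_1,\dots,q_T}(U^*+\rho)(q_1,\omega_1,\dots,q_T,\omega_T).
$$

By computable compactness the minimum is attained and $W$ is lower semicomputable. Also $W(\Box)\le1$. Extending a minimizing sequence by a finitely supported $q$ gives

$$
\mathbb E_qW(\sigma\,\cdot)\le W(\sigma)+d(q,\mathcal S(\sigma)).
$$

Taking point masses for $q$ shows by induction that $W$ is finite. By Lemma 14, $W(\sigma\,\cdot)-W(\sigma)$ is available at $\mathcal S(\sigma)$. Since $\Gamma$ is compact, every superprediction dominates the loss of a genuine prediction. Therefore $M=\operatorname{Loss}_{\mathcal S}-W+1$ is an upper semicomputable loss superprocess; it is non-negative because $M(\Box)\ge0$ and its increments are non-negative.

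If $\mathcal S$ is not beaten, there is an integer $k$ such that $W(\omega_1\dots\omega_T)<k$ for infinitely many $T$. For each such $T$, the minimizing forecasts satisfy $\rho\le k$ and $U\le2^k$ on all prefixes. By compactness of $\mathcal P$, a subsequence of these finite sequences converges coordinatewise to an infinite sequence $q_1,q_2,\dots$. Lower semicontinuity preserves both bounds. So the outcomes are typical for these forecasts, and the total regret is at most $k$. □

**Proof of Corollary 13.** On a Brier random sequence $\mathcal S$ is not beaten, so Theorem 12 gives the forecasts.

For the converse we use a variant of the exponential supermartingale of [3]. If $q$ has mean $p$, then

$$
(\omega-\gamma)^2-(\omega-\gamma')^2=(p-\gamma)^2-(p-\gamma')^2+2(\gamma'-\gamma)(\omega-p).
$$

By Hoeffding's lemma, the $q$-expectation of the exponential of the last term is at most

$$
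\exp\bigl((\gamma'-\gamma)^2/2\bigr)\le\exp\bigl((p-\gamma)^2+(p-\gamma')^2\bigr).
$$

Hence $\exp(\operatorname{Loss}_{\mathcal S}-\mathcal K^{\rm Brier}-2\rho)$ is a test. If the sequence is typical and $\rho$ is bounded, then $\operatorname{Loss}_{\mathcal S}-\mathcal K^{\rm Brier}$ is bounded above. □

## 8. Further research

Theorem 5 does not cover games with infinitely many outcomes that are not closed. Lemma 14 fails for them, and it would be interesting to know whether finitely additive distributions give a substitute for condition (iv). We have also excluded infinite losses, for which the gain may be undefined.

The strategies behind Theorem 7 come from Borel determinacy, and those behind Theorem 12 are only semicomputable. A natural problem is to find broad classes of laws, such as those of Theorem 9 for particular Banach spaces, that can be forced by efficient strategies.
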